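# On the Dimension of Recursive Contracts: Binary Effort with Persistence or Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We use the recursive dual approach to count the state variables that an optimal contract requires. The setting is infinitely repeated moral hazard with two effort levels and analytic, thin-tailed noise. The agent is risk averse, has bounded utility and would be paid a positive wage in the first best. Effort affects later performance through a generic infinite distributed lag, as happens with a depreciating hidden stock or with Gaussian learning about talent.

When both parties are equally patient and work is always implemented, every continuous state variable that generates the optimal contract has dimension at least $t$ after $t$ periods. Hence there is no continuous finite-dimensional recursive formulation, primal, dual or otherwise, even when the hidden state is a single number. If also the noise is Gaussian and the cost of utility is strongly convex, the number of states needed to come within $\varepsilon$ of the optimum exceeds every power of $1/\varepsilon$, with no continuity requirement. Linear growth of the dimension also holds when the principal chooses effort, provided that the agent is the less patient party, utility satisfies an Inada condition and effort is cheap.

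## 1 Introduction

Recursive methods solve a dynamic incentive problem by replacing the history of outcomes with a short list of state variables. The primitives seldom supply this list. Primal methods build it from promised utilities, and dual methods build it from past Lagrange multipliers. Messner, Pavoni, and Sleet (2011), henceforth MPS, develop the dual approach. They recommend the decomposition with the fewest state variables, and in a moral hazard example they summarize the past by one combination of multipliers and likelihood ratios. This raises two questions. How many state variables does a problem need? Is the number always finite when the primitives are finite-dimensional and Markov?

The failure of a particular method does not settle these questions. A better method might exist, or the optimal contract might visit only a thin part of a large state space. We show that the dual approach yields lower bounds that apply to every method, and that the answer to the second question is negative.

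We study repeated moral hazard in which the agent either works or shirks, and shirking shifts all later performance signals. Utility is bounded and strictly concave, and the agent's welfare weight is high enough that he would be paid in the first best. The noise has an analytic density with a thin right tail, and different effort histories shift the signal by different amounts. This covers a depreciating stock of effort and Holmström's (1999) stationary learning environment, for all but countably many persistence parameters. We obtain three groups of results.

1. *The dual state is minimal.* The dual state is a vector of weights on the agent's possible effort histories. On an open set of "regular" histories it can be read off the next wage schedule. Every other state variable must therefore determine it there (Proposition 6).

2. *The history cannot be compressed.* Suppose that discounting is equal and work is always implemented. Then a continuous state needs $t$ coordinates after $t$ periods, as many as the history itself (Proposition 7, our main result). This holds for every discount factor and for arbitrarily weak persistence. If the principal also chooses effort, the dimension still grows linearly when the agent is less patient, an Inada condition holds and effort is cheap (Proposition 8).

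3. *Typical histories and approximate contracts.* Take the setting of Proposition 7 with Gaussian noise. If past effort raises performance, the dimension required near the realized history diverges almost surely (Proposition 9). If the cost of utility is strongly convex, an $\varepsilon$-optimal contract needs superpolynomially many states, however they are encoded (Proposition 10). With a finite lag, polynomially many suffice (Proposition 11).

The mechanism is as follows. A binding incentive constraint places a negative weight on an agent who shirks at that date. This weight is then multiplied by his likelihood ratios. Without persistence, all past shirkers face the same future and their weights can be added. With persistence they remain distinct, and the optimal wage treats each of them separately. The proofs must allow for the fact that we do not know which further deviations these agents would choose.

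Section 2 states three mathematical tools. Section 3 presents the model and its recursive dual. Section 4 counts state variables, and Section 5 treats Gaussian noise. Section 6 compares the results with existing recursive methods. Longer proofs are in the Appendix.

**Literature.** Spear and Srivastava (1987) show that one promised utility suffices when effort has no lasting effect. Fernandes and Phelan (2000) handle persistence by attaching a promise to each hidden state. Multiplier states are developed by MPS, Mele (2014), Pavoni, Sleet, and Messner (2018) and Marcet and Marimon (2019). Bloise and Siconolfi (2022) and Shen, Kübler, and Zhou (2025) treat non-convex problems with lotteries. Our Proposition 5 adapts this work, with the continuous signal replacing the lottery. Its wage formula is a version of Holmström's (1979). Our lower bounds differ from earlier results in three ways.

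i) The papers above construct states, and so give upper bounds. We know of no earlier proof that the optimal contract of a stationary moral hazard model with a scalar hidden state has no finite-dimensional continuous state.

ii) Existing solutions with persistence use a short lag (Mukoyama and Şahin, 2005), a single effort choice (Hopenhayn and Jarque, 2007), spot contracts (Bhaskar and Mailath, 2019) or a continuum of efforts (see Section 6). We impose all incentive constraints in an infinite-horizon problem with commitment.

iii) Dimension bounds for continuous summaries are classical for sufficient statistics (Barndorff-Nielsen and Pedersen, 1968) and message spaces (Mount and Reiter, 1974). Xu (2026) shows that a Hankel rank measures the continuous memory needed for a given weighted criterion. Here the object to be summarized is the unknown solution of an optimization, and its dimension is unbounded even when the lag has Hankel rank one.

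## 2 Background Theory

### 2.1 Duality

**Proposition 1.** *Let $Y\subset\mathbb R^n$ and $S\subset\mathbb R^k$ be non-empty and convex, with $S$ closed. Let $\mathscr L$ be affine in each argument. If $\mathscr L(x^\circ,\cdot)$ has compact lower level sets in $S$ for some $x^\circ\in Y$, then $\sup_Y\inf_S\mathscr L=\min_S\sup_Y\mathscr L$.*

*Proof.* This is a case of the lopsided minimax theorem; see Aubin and Ekeland (1984), Section 6.2. □

### 2.2 Dimension

A *box* is a product of non-degenerate compact intervals.

**Proposition 2.** *Let $B=\prod_{i=1}^n[p_i,q_i]$ be a box and let $\sigma:B\to\mathbb R^d$ be continuous. Each of the following conditions implies $d\ge n$.*

*(i) Some continuous $\psi:B\to\mathbb R^n$ is constant on the fibres of $\sigma$ and satisfies, for every $i$, $\psi_i>0$ on the face $y_i=p_i$ and $\psi_i<0$ on the face $y_i=q_i$.*

*(ii) Every fibre of $\sigma$ is countable.*

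*Proof.* (i) By compactness, $\psi=\Psi\circ\sigma$ with $\Psi$ continuous on $\sigma(B)$. Approximate $\Psi$ uniformly by a polynomial map $\tilde\Psi$. If $d<n$, the image of $\tilde\Psi$ is Lebesgue null, so after a small translation it omits $0$. Then $\tilde\Psi\circ\sigma$ satisfies the sign conditions and has no zero. This contradicts the Poincaré–Miranda theorem.

(ii) A continuous map of a compact metric space with zero-dimensional fibres cannot lower dimension; see Hurewicz and Wallman (1941), Theorem VI.7. □

### 2.3 Small Values of Entire Functions

**Proposition 3.** *Given $M,g_0,r>0$, there are $K,\gamma_0>0$ with the following property. Every entire function $\Phi$ with $|\Phi(x)|\le Me^{|x|^2}$ on $\mathbb C$ and $|\Phi(0)|\ge g_0$ satisfies*
$$\mathrm{Leb}\{x\in[-r,r]:|\Phi(x)|\le\tau\}\le K\tau^{\gamma_0}\qquad\text{for all }\tau>0.$$

*Proof.* Apply Cartan's minimum modulus estimate to $\Phi/\Phi(0)$; see Levin (1964), Chapter I, Theorem 11. □

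## 3 The Recursive Dual Approach with Persistent Hidden Actions

### 3.1 The Model

In each period $t=1,2,\dots$ an agent privately works ($a_t=0$) at cost $c>0$, or shirks ($a_t=1$) at no cost. His private history is $a^t\in A_t:=\{0,1\}^t$. We write $\mathbf 0$ for a history without shirking, and $a0$, $a1$ for the two extensions of a history $a$. Both parties observe
$$y_t=\epsilon_t-z(a^t),\qquad z(a^t):=\sum_{s\le t}\theta_{t-s}a_s, \tag{1}$$
where the $\epsilon_t$ are i.i.d. with density $f$.

A contract $\kappa$ consists of Borel recommendations $d_t(y^{t-1})\in\{0,1\}$ and wages $w_t(y^t)\ge0$. We describe wages by their utilities $v_t=u(w_t)$ and put $C:=u^{-1}$. Contracts that agree almost everywhere are identified. The principal's discount factor is $\beta\in(0,1)$. The agent's is $\hat\beta=\delta\beta$, with $\delta\in(0,1]$. Under obedience their payoffs are
$$\Pi(\kappa)=-E\sum_t\beta^{t-1}[C(v_t)+Rd_t],\qquad E\sum_t\hat\beta^{t-1}[v_t-c(1-d_t)].$$
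Here $R\in(0,\infty]$ is the present value of the output lost by shirking once. The case $R=\infty$ is the problem of implementing work in every period.

Let $\mathcal K$ be the set of contracts with $\Pi>-\infty$ under which obedience is optimal among all strategies. Let $U_{\mathbf 0}(\kappa)$ be the agent's best payoff. The *sequential primal problem* is
$$\sup_{\kappa\in\mathcal K}\ \Pi(\kappa)+\mu U_{\mathbf 0}(\kappa), \tag{2}$$
where $\mu$ is a welfare weight, or the multiplier on a participation constraint.

**Assumption 1.**

*(i) $\theta_0>0$ and $\bar z:=\sum_j|\theta_j|<\infty$.*

*(ii) $z$ is one-to-one on each $A_t$.*

*(iii) $f$ is positive and real analytic, and $f(y+x)/f(y)\to0$ as $y\to+\infty$ for every $x>0$.*

*(iv) $u:[0,\infty)\to[0,1)$ is an increasing, strictly concave bijection, differentiable on $(0,\infty)$.*

*(v) $\delta^t\mu>m_*:=C'(0)$ for all $t\ge0$.*

Part (iv) allows constant absolute risk aversion, and constant relative risk aversion above one with a consumption floor. Part (v) says that first-best wages are positive. The next assumption says that some simple bonus scheme makes work strictly optimal.

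**Assumption 2.** *There are $\bar c>c$ and a Borel function $\chi\ge0$ with $\sup\chi<1$ such that $\bar\chi(x):=E\chi(\epsilon-x)$ satisfies, for every sequence $(a_t)$,*
$$\sum_t\hat\beta^{t-1}[\bar\chi(0)-\bar\chi(z(a^t))]\ge\bar c\sum_t\hat\beta^{t-1}a_t.$$

Let $\kappa^\circ$ be the contract that always recommends work and pays $v_t=\chi(y_t)$. Under $\kappa^\circ$, any strategy loses at least $(\bar c-c)E\sum_t\hat\beta^{t-1}a_t$ relative to obedience. Both assumptions are maintained unless we say otherwise.

**Example 1.** [Persistent effort] Let output equal $k_t+\epsilon_t$, where the hidden stock follows $k_t=\rho k_{t-1}+\Delta(1-a_t)$ with $\Delta>0$ and $\rho\in(0,1)$. Subtracting mean output under full effort gives (1) with $\theta_j=\Delta\rho^j$.

Assumption 1(ii) holds unless $\rho$ is a root of a non-zero polynomial with coefficients in $\{-1,0,1\}$. The exceptions are countable, irrational and larger than $1/2$. Assumption 2 holds, with $\chi$ an increasing step function, whenever $c<\sup_q\Pr(q<\epsilon\le q+\Delta)$. □

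**Example 2.** [Learning] Let output be the sum of $\Delta(1-a_t)$, Gaussian noise and an unobserved talent. Talent follows a Gaussian random walk, and the common prior has the steady-state variance (Holmström, 1999). Let $1-\rho$ be the Kalman gain. Let $y_t$ be the forecast error computed as if the agent had always worked, and let $\epsilon_t$ be his own forecast error. The history $y^t$ is an invertible affine function of the output history.

The excess $e_t$ of the agent's estimate of talent over the full-effort estimate obeys $e_{t+1}=\rho e_t+(1-\rho)\Delta a_t$. Hence (1) holds with $\theta_0=\Delta$ and $\theta_j=-\Delta(1-\rho)\rho^{j-1}$ for $j\ge1$. Every finite sum of the $|\theta_j|$, $j\ge1$, is below $\Delta$. Assumption 1(ii) therefore holds for the same $\rho$ as in Example 1.

Take $\chi$ linear and increasing on a long interval $[-n,n]$, and constant on either side. The slope of $\bar\chi$ on $[-\bar z,\bar z]$ is then constant up to a factor arbitrarily close to one. Since $\sum_{j\ge1}\hat\beta^j|\theta_j|<\theta_0$, Assumption 2 holds for small $c$. □

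### 3.2 Continuation Problems

The continuation $\kappa_y$ of a contract after a first signal $y$ is again a contract. For $a\in A_t$, let $U_a(\kappa)$ be the best payoff of an agent with past $a$ who faces $\kappa$ from period $t+1$ on. It lies in $[0,\bar U]$, where $\bar U:=1/(1-\hat\beta)$. His Bellman equation is $U_a=\max(Q_{a0},Q_{a1})$, where for $b\in A_{t+1}$,
$$Q_b(\kappa):=-c(1-b_{t+1})+\int[v_1(y)+\hat\beta U_b(\kappa_y)]f(y+z(b))\,dy. \tag{3}$$
Payoffs are continuous in the strategy under convergence in measure. Suprema may thus be taken over a fixed countable set of strategies, so $U_b(\kappa_y)$ is measurable and nearly optimal continuation strategies can be pasted together.

Let $\mathcal R$ be the set of contracts with $\Pi>-\infty$ that first recommend work and have $\kappa_y\in\mathcal K$ for almost every $y$. A contract that first recommends work is in $\mathcal K$ exactly when it is in $\mathcal R$ and its *slack*
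$$G(\kappa):=Q_{\mathbf 00}(\kappa)-Q_{\mathbf 01}(\kappa)$$
is non-negative. Prefixing zeros to a history does not change $z$. Hence $U_{\mathbf 0}$, $Q_{\mathbf 00}$ and $G$ do not depend on $t$.

A *dual state* at date $t$ is an element of $X_t:=\{\xi\in\mathbb R^{A_t}:\xi_a\le0\text{ for }a\ne\mathbf 0\}$. For $\xi\in X_t$ and $\eta\in X_{t+1}$, define
$$W_t(\xi):=\sup_{\mathcal K}\ \Pi+\xi\cdot U,\qquad H_{t+1}(\eta):=\sup_{\mathcal R}\ \Pi+\eta\cdot Q. \tag{4}$$
Problem (2) is $W_0(\mu)$. Both functions are finite, convex and Lipschitz, because $\Pi\le0$, $U$ and $Q$ are bounded, and $\kappa^\circ$ is feasible.

**Proposition 4.** (Existence) *If $R=\infty$, each problem in (4) has a unique solution. If $R<\infty$, the problem $W_0(\nu)$ has a solution for every $\nu$.*

*Proof.* See Appendix. □

### 3.3 The Recursive Dual

Let $W_t^0$ and $W_t^1$ be the values of the first problem in (4) when the first recommendation is fixed at work and at shirking. Thus $W_t=\max(W_t^0,W_t^1)$, with $W^1_t=-\infty$ if $R=\infty$.

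The dual control divides each weight between the two extensions of its history:
$$S(\xi):=\{\eta\in X_{t+1}:\eta_{a0}+\eta_{a1}=\xi_a\text{ for all }a\in A_t\}.$$
The number $\lambda:=-\eta_{\mathbf 01}\ge0$ is the multiplier on the current incentive constraint, and $\eta_{\mathbf 00}=\xi_{\mathbf 0}+\lambda$. Put
$$\ell_b(y):=\frac{f(y+z(b))}{f(y)},\qquad \eta\ell(y):=(\eta_b\ell_b(y))_b,\qquad m(\eta,y):=\sum_b\eta_b\ell_b(y).$$
Let $C^\star(m):=\max_{v\in[0,1)}\{mv-C(v)\}$, with maximizer $\phi(m)$. The function $\phi$ is continuous. On $[m_*,\infty)$, $\phi$ is strictly increasing and $C^\star$ is strictly convex.

**Proposition 5.** *(i) For $\eta\in X_{t+1}$,*
$$H_{t+1}(\eta)=-c\sum_a\eta_{a0}+\int\big[C^\star(m(\eta,y))+\beta W_{t+1}(\delta\eta\ell(y))\big]f(y)\,dy. \tag{5}$$
*A contract that first recommends work attains $H_{t+1}(\eta)$ if and only if, for almost every $y$,*
$$v_1(y)=\phi(m(\eta,y))\quad\text{and}\quad\kappa_y\text{ attains }W_{t+1}(\delta\eta\ell(y)). \tag{6}$$

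*(ii) $W^0_t(\xi)=\min_{S(\xi)}H_{t+1}$. The set of minimizers is compact and upper hemicontinuous in $\xi$.*

*(iii) If $\kappa$ attains $W_t^0(\xi)$ and $\eta$ is a minimizer, then $\kappa$ attains $H_{t+1}(\eta)$ and $\lambda G(\kappa)=0$.*

*Proof.* (i) By (3), for $\kappa\in\mathcal R$ the quantity $\Pi+\eta\cdot Q$ equals
$$-c\sum_a\eta_{a0}+\int\Big\{m(\eta,y)v_1-C(v_1)+\beta\big[\Pi(\kappa_y)+\delta\eta\ell(y)\cdot U(\kappa_y)\big]\Big\}f\,dy.$$
The integrand is at most that in (5), with equality exactly under (6).

To approach the bound, list countably many contracts in $\mathcal K$ whose payoff vectors $(\Pi,U)$ are dense among all such vectors. After $y$, pay $\phi(m(\eta,y))$ and continue with the first listed contract that is $\varepsilon$-optimal at $\delta\eta\ell(y)$. The integrand in (5) is integrable, as are the terms linear in $v_1$ and $U$. So this contract has finite $\Pi$, as does any contract satisfying (6).

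(ii) For $\kappa\in\mathcal R$ and $\eta\in S(\xi)$,
$$\eta\cdot Q=\xi_{\mathbf 0}Q_{\mathbf 00}+\lambda G+\sum_{a\ne\mathbf 0}(\eta_{a0}Q_{a0}+\eta_{a1}Q_{a1}). \tag{7}$$
The weights in the last sum are non-positive. The infimum of (7) over $S(\xi)$ is therefore $\xi\cdot U$ if $G\ge0$, and $-\infty$ otherwise. Thus $W_t^0(\xi)=\sup_{\mathcal R}\inf_{S(\xi)}(\Pi+\eta\cdot Q)$.

The set of vectors $(\Pi,Q)$ generated by $\mathcal R$ is convex. Indeed, each coordinate is an integral over the first signal. By Lyapunov's convexity theorem, any convex combination of two such vectors is obtained by using one contract on a suitable set of first signals and the other on its complement.

Since $G(\kappa^\circ)\ge\bar c-c>0$, Proposition 1 applies. Evaluating (7) at $\kappa^\circ$ also bounds the minimizing $\lambda$ locally uniformly in $\xi$. The other coordinates are bounded in terms of $\lambda$ and $\xi$, so Berge's theorem gives upper hemicontinuity.

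(iii) By (7),
$$W_t^0(\xi)+\lambda G(\kappa)\le\Pi(\kappa)+\eta\cdot Q(\kappa)\le H_{t+1}(\eta)=W^0_t(\xi).\qquad\square$$

**Remark 1.** Without persistence, only the sum of the coordinates of $\xi$ matters. For $\delta=1$ it changes each period by $\lambda(1-f(y+\theta_0)/f(y))$. This is the law of motion in Section 6 of MPS. □

### 3.4 Minimality of the Dual State

The functions $\ell_b$, $b\in A_{t+1}$, are *linearly independent on every interval*. To see this, suppose that a non-trivial combination vanishes on an interval. By analyticity it vanishes everywhere. But by Assumption 1(ii)–(iii), the non-zero term with the smallest $z(b)$ dominates as $y\to\infty$.

Call $\xi\in X_t$ *regular* if $W_t^0(\xi)>W_t^1(\xi)$ and some minimizer $\eta$ has $m(\eta,y)>m_*$ for some $y$. In words, work is strictly optimal and the wage is not identically zero.

**Lemma 1.** *At a regular state the minimizer $P(\xi)$ is unique. The regular states form an open subset of $X_t$, on which $P$ is continuous.*

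*Proof.* Let $\eta$ be as in the definition and let $\eta'$ be another minimizer. Every term of (5) is convex. So for almost every $y$, the function $C^\star$ is affine between $m(\eta,y)$ and $m(\eta',y)$. These two numbers must then agree on the open set where $m(\eta,y)>m_*$. Linear independence gives $\eta=\eta'$. The other claims follow from Proposition 5(ii) and the continuity of the value functions. □

Starting from $\xi_0=\mu$, define the dual path
$$\eta_{t+1}=P(\xi_t),\qquad \xi_{t+1}=\delta\eta_{t+1}\ell(y_{t+1}),\qquad v^*_{t+1}=\phi(m(\eta_{t+1},y_{t+1})). \tag{8}$$
Let $\lambda_{t+1}$ be the multiplier in $\eta_{t+1}$. Let $O_t\subset\mathbb R^t$ be the set of *regular histories*, those along which $\xi_0,\dots,\xi_t$ are all regular. By Lemma 1, $O_t$ is open, $\xi_t$ is continuous on $O_t$, and $v^*_{t+1}$ is continuous on $O_t\times\mathbb R$.

**Proposition 6.** (Minimality) *Along almost every $h\in O_t$, every solution of (2) recommends work in periods $1,\dots,t+1$ and pays $v^*_{t+1}(h,\cdot)$ in period $t+1$. For all $h,h'\in O_t$,*
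$$v^*_{t+1}(h,\cdot)=v^*_{t+1}(h',\cdot)\iff\xi_t(h)=\xi_t(h').$$

*Proof.* The first statement follows by induction from Proposition 5(iii) and (6). Equal states give equal schedules by (8).

Conversely, suppose the schedules agree. They are positive on some interval, and there $m(\eta_{t+1}(h),\cdot)=m(\eta_{t+1}(h'),\cdot)$. Linear independence gives $\eta_{t+1}(h)=\eta_{t+1}(h')$. Adding the weights of the two extensions of each history recovers $\xi_t$. □

## 4 The Number of State Variables

**Definition 1** (State dimension)**.** Let $B\subset O_t$ be a box. A *state on $B$* is a continuous map $\sigma:B\to\mathbb R^d$ such that $\sigma(h)=\sigma(h')$ implies $v^*_{t+1}(h,\cdot)=v^*_{t+1}(h',\cdot)$. The least possible $d$ is denoted $D(B)$.

The history itself is a state, so $D(B)\le t$. Now suppose that an optimal contract is generated by a *continuous recursive formulation*
$$\sigma_t=F_t(\sigma_{t-1},y_t)\in\mathbb R^{k_t},\qquad v_t=\Gamma_t(\sigma_{t-1},y_t), \tag{9}$$
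with $F_t$ and $\Gamma_t$ continuous. Continuous functions that agree almost everywhere on an open set agree everywhere on it. So $\sigma_t$ is a state on every box $B\subset O_t$, and $k_t\ge D(B)$. The state in (9) may consist of promises, multipliers or anything else, and its law of motion may depend on time.

### 4.1 Binding Constraints and Dimension

Write $\langle\nu\rangle$ for the *fresh* state, which puts weight $\nu$ on $\mathbf 0$ and no weight elsewhere. The problem at $\langle\nu\rangle$ is $W_0(\nu)$ at every date, and its multipliers do not depend on the date.

Put $\ell^*(y):=f(y+\theta_0)/f(y)$, which tends to zero as $y\to\infty$. For $\eta\in S(\langle\nu\rangle)$ we have $m(\eta,y)=\nu+\lambda-\lambda\ell^*(y)$. Hence $\langle\nu\rangle$ is regular whenever $\nu>m_*$ and work is strictly optimal.

As long as these states are regular, define the *fresh path* by
$$\bar\mu_0=\mu,\qquad \bar\mu_s=\delta(\bar\mu_{s-1}+\bar\lambda_s),$$
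where $\bar\lambda_s$ is the multiplier at $\langle\bar\mu_{s-1}\rangle$. Assumption 1(v) gives $\bar\mu_s>m_*$.

**Lemma 2.** *Suppose $\langle\bar\mu_s\rangle$ is regular for $s=0,\dots,t$, and let $\mathcal N_s$ be a neighborhood of it in $X_s$. There is a box $B\subset O_t$ on which $\xi_s\in\mathcal N_s$ for all $s\le t$, and*
$$D(B)\ge\#\{1\le s\le t:\bar\lambda_s>0\}.$$

*Proof.* We may take each $\mathcal N_s$ to be an open set of regular states. We choose intervals $I_s=[p_s,q_s]$ backwards from $s=t$, shrinking $\mathcal N_{s-1}$ at step $s$.

Suppose that $\mathcal N_s$ and $I_{s+1},\dots,I_t$ are fixed. Define
$$\underline\pi_s:=\delta^{t-s+1}\prod_{r=s+1}^t\ \min_{b\in A_r,\,y\in I_r}\ell_b(y)>0,$$
and define $\overline\pi_s$ in the same way with maxima. As $y\to\infty$, the state $\delta P(\langle\bar\mu_{s-1}\rangle)\ell(y)$ converges to $\langle\bar\mu_s\rangle$. Choose $p_s$ so that it lies in $\mathcal N_s$ for all $y\ge p_s$. Then choose $q_s>p_s$ so that
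$$4\overline\pi_s\ell^*(q_s)<\underline\pi_s\ell^*(p_s). \tag{10}$$
By continuity of $P$ and compactness of $I_s$, we can shrink $\mathcal N_{s-1}$ so that $\delta P(\xi)\ell(y)\in\mathcal N_s$ for all $\xi\in\mathcal N_{s-1}$ and $y\in I_s$. If $\bar\lambda_s>0$, we shrink it further so that the multiplier stays in $[\bar\lambda_s/2,2\bar\lambda_s]$.

Let $B=\prod_sI_s$. Since $\xi_0\in\mathcal N_0$, we have $\xi_s\in\mathcal N_s$ throughout $B$, and $B\subset O_t$.

Let $M_s$ be the total absolute weight that $\xi_t$ gives to histories whose first shirking date is $s$. It is a linear function of $\xi_t$. This weight is created at date $s$ with size $\lambda_s$ and is then multiplied by $\delta\ell^*(y_s)$. At each later date it is divided among extensions, which preserves the total, and each part is multiplied by $\delta$ times a likelihood ratio. Therefore, whatever the divisions are,
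$$\lambda_s\ell^*(y_s)\underline\pi_s\le M_s\le\lambda_s\ell^*(y_s)\overline\pi_s\quad\text{on }B.$$

Suppose $\bar\lambda_s>0$. By (10), the minimum of $M_s$ on the face $y_s=p_s$ exceeds its maximum on the face $y_s=q_s$. Let $\psi_s$ be $M_s$ minus a constant strictly between these values. Fix the coordinates $y_s$ for which $\bar\lambda_s=0$. By Proposition 6, the functions $\psi_s$ are constant on the fibres of any state on $B$. Proposition 2(i) now gives the bound. □

### 4.2 Implementing Work

**Proposition 7.** (No compression) *Under Assumptions 1 and 2, let $R=\infty$ and $\delta=1$. For every $t$ there is a box $B\subset O_t$ with $D(B)=t$. Hence every continuous recursive formulation (9) of the optimal contract has $k_t\ge t$ for all $t$.*

*Proof.* Every $\langle\nu\rangle$ with $\nu\ge\mu$ is regular. Suppose that its multiplier were zero. Then (8) would return the state $\langle\nu\rangle$ after every signal, and would do so forever. By Propositions 4 and 6, applied with initial weight $\nu$, the solution of $W_0(\nu)$ would pay the constant $\phi(\nu)$ in all periods. The agent would then shirk, a contradiction.

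Thus $\bar\lambda_s>0$ for every $s$, and Lemma 2 applies. □

**Remark 2.** In Example 1 the hidden state is a scalar with a linear law of motion. At $\rho=0$, one promised utility suffices. At every $\rho\in(0,1/2]$, a continuous state needs $t$ coordinates. In Example 2 the same conclusion holds although effort has no lasting effect on output. □

### 4.3 Choosing Effort

When $R<\infty$ the problem is neither convex nor additively separable, as in Section 6 of MPS. Optimal wages may jump where the recommendation changes, which alone could rule out (9). The next result concerns boxes on which wages are continuous, so it does not rest on such jumps.

**Proposition 8.** *Let $R<\infty$, $\delta<1$ and $u'(0)=\infty$. Fix all primitives other than $c$, together with $\chi$ and $\bar c$. For all sufficiently small $c>0$ and every $t$, there is a box $B\subset O_t$ with $D(B)\ge\lfloor t/n\rfloor$. Here $n$ is the least positive integer with $\hat\beta^n\bar U<c$.*

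*Proof.* In this case $m_*=0$. For $\nu\in(0,\mu]$, let
$$J(\nu):=\sum_{s\ge0}\beta^s[C^\star(\delta^s\nu)-\delta^s\nu c].$$
If $\mu c<R$, maximizing period by period gives
$$W_0^0(\nu)\le J(\nu),\qquad W_0^1(\nu)\le J(\nu)-(R-\mu c). \tag{11}$$

Consider the contract that always recommends work and pays $v_s=\phi(\delta^{s-1}\nu)+(2c/\bar c)\chi(y_s)$. For small $c$ these utilities lie in a fixed compact subinterval of $[0,1)$. By Assumption 2 the contract is in $\mathcal K$ and has slack at least $c$. We have $C'(\phi(m))=m$ for $m\ge0$, and $C'$ is uniformly continuous on that subinterval. The value of the contract is therefore $J(\nu)-o(c)$, uniformly in $\nu\in(0,\mu]$.

By (11), work is strictly optimal at all these fresh states when $c$ is small, so they are regular. Inserting the same contract into $H$, we find that the multiplier $\lambda$ at $\langle\nu\rangle$ satisfies
$$J(\nu)\ge W_0^0(\nu)\ge J(\nu)-o(c)+\lambda c.$$
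So for small $c$, $\lambda\le(1/\delta-1)\mu$ at all these states. The fresh path then stays in $(0,\mu]$ and is regular forever.

Finally, suppose that $\bar\lambda_{s+1}=\dots=\bar\lambda_{s+n}=0$. By Propositions 4 and 6, a solution of $W_0(\bar\mu_s)$ then recommends work and pays deterministic wages for $n$ periods. Shirking forever gains at least $c$ during those periods and loses at most $\hat\beta^n\bar U$ afterwards. This violates incentive compatibility. So any $n$ consecutive dates include a positive $\bar\lambda_s$, and Lemma 2 applies. □

## 5 Gaussian Noise

Proposition 7 uses histories that may be unlikely, and it concerns exact and continuous representations. This section addresses both points. Throughout it, $R=\infty$, $\delta=1$ and $f$ is the standard normal density.

Let $\kappa^\eta$ be the solution of $H(\eta)$ and let $g(\eta):=G(\kappa^\eta)$ be its slack. By Propositions 4 and 5(iii), along every regular history,
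$$\lambda_s>0\ \Longrightarrow\ g(\eta_s)=0. \tag{12}$$
Define $T_x\eta:=(\eta_be^{-z(b)x})_b$. Since $\ell_b(y)=e^{-z(b)y-z(b)^2/2}$,
$$(T_x\eta)\ell(y)=\eta\ell(y+x). \tag{13}$$
Write $|\eta^-|:=\sum_{b\ne\mathbf 0}|\eta_b|$.

**Lemma 3.** *There are constants $\varepsilon_0,g_0,r_0>0$, independent of the date, such that:*

*(i) $E\sum_s\beta^{s-1}|v_s-x|\ge\varepsilon_0$ for every contract in $\mathcal K$ and every $x\in[0,1]$.*

*(ii) If $\eta_{\mathbf 0}\ge\mu$ and $|\eta^-|\le r_0\eta_{\mathbf 0}$, then $g(\eta)\le-g_0$.*

*(iii) For every $\eta$, the function $x\mapsto g(T_x\eta)$ extends to an entire function bounded in modulus by $(2\bar U+c)e^{(\operatorname{Im}x)^2/2}$.*

*Proof.* See Appendix. □

### 5.1 Typical Histories

For $h\in O_t$, let $n_t(h)$ be the number of dates $s\le t$ with $\lambda_s>0$.

**Proposition 9.** *In the Gaussian setting, suppose that $\theta_j>0$ for all $j$. Then $O_t=\mathbb R^t$, and $D(B)\ge n_t(h)$ for every box $B$ with $h$ in its interior. Moreover, $n_t(y^t)\to\infty$ almost surely.*

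*Proof.* We have $z(b)>0$ for $b\ne\mathbf 0$. So along the dual path $m(\eta,y)\to\eta_{\mathbf 0}\ge\mu$ as $y\to\infty$, and every history is regular.

Call $s$ *active* if $\lambda_s>0$ at $h$. Hold the other coordinates at their values in $h$. Let the active coordinates vary in a cube inside $B$, small enough that their multipliers stay positive. We claim that $y^t\mapsto\xi_t$ is countable-to-one on this cube.

Suppose that $\xi_s$ is known, and put $\zeta=\xi_s/\ell(0)$ coordinatewise. Then $\eta_s=T_{-y_s}\zeta$. If $s$ is inactive, $y_s$ is known. If $s$ is active, (12) says that $-y_s$ is a zero of $x\mapsto g(T_x\zeta)$. By Lemma 3 this function is entire and is negative for large $x$, so it has countably many zeros. Each candidate $y_s$ determines $\eta_s$, and hence $\xi_{s-1}$. Backward induction proves the claim. Propositions 6 and 2(ii) then give $D(B)\ge n_t(h)$.

For the last statement we use a martingale argument of the kind introduced by Thomas and Worrall (1990). Let $M_t=|\xi_t^-|$. By (8),
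$$E[M_t\mid y^{t-1}]=M_{t-1}+\lambda_t,\qquad v_t^*=\phi\Big(\mu+\sum_{s\le t}\lambda_s-M_t\Big).$$
A non-negative process satisfying the first identity has a finite limit almost surely on the event $\{\sum_t\lambda_t<\infty\}$ (Robbins and Siegmund, 1971). On that event $v_t^*$ converges. So the bounded variables
$$Z_t:=\sum_{j\ge1}\beta^{j-1}|v^*_{t+j}-v^*_t|$$
tend to zero there.

On the other hand, Lemma 3(i) gives $E[Z_t\mid y^t]\ge\varepsilon_0$. For each $k$, Lévy's theorem then yields
$$\sup_{r\ge k}Z_r=\lim_tE\Big[\sup_{r\ge k}Z_r\,\Big|\,y^t\Big]\ge\varepsilon_0\quad\text{almost surely}.$$
Hence $\sum_t\lambda_t=\infty$ almost surely, and $n_t\to\infty$. □

### 5.2 Approximate Contracts

A contract in $\mathcal K$ is *$\varepsilon$-optimal* if its value in (2) is within $\varepsilon$ of the optimum. It has *at most $N$ states at date $t$* if the schedule $v_{t+1}(h,\cdot)$ takes at most $N$ different forms as $h$ varies. This covers every automaton with $N$ states whose wage depends on the state and the current signal, whatever its transition rule.

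**Proposition 10.** (Cost of approximation) *In the Gaussian setting, suppose that $C''$ is continuous and bounded away from zero on $(0,1)$. There is $\gamma>0$, and for each $t$ a constant $K_t>0$, such that every $\varepsilon$-optimal contract with at most $N$ states at date $t$ satisfies*
$$N\ge K_t\,\varepsilon^{-\gamma t}.$$
*In particular, as $\varepsilon\to0$, the size of an $\varepsilon$-optimal automaton grows faster than every power of $1/\varepsilon$.*

*Proof.* See Appendix. □

The lag may have either sign here, so both examples are covered. The curvature condition holds for both utility functions mentioned after Assumption 1.

## 6 Comparison with Promised-Utility and First-Order Methods

With a lag of finite length $L$, the method of Fernandes and Phelan (2000) uses $2^L$ promises. Discretizing them shows that the infinite lag is responsible for Proposition 10.

**Proposition 11.** *Let $R=\infty$ and $\delta=1$. Replace Assumption 1(ii) by the condition that $\theta_j=0$ for $j>L$. Then an $\varepsilon$-optimal contract in $\mathcal K$ can be generated by an automaton with $O(\varepsilon^{-2^L})$ states.*

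*Proof.* See Appendix. □

Under Assumption 1(ii), the promised-utility method uses $2^t$ coordinates at date $t$, as does the dual state. Proposition 7 shows how far either can be reduced along the optimal contract: to $t$ coordinates and no further.

With a continuum of efforts, small state spaces are sometimes available. Jarque (2010) removes geometric persistence by a change of variables when the effort cost is linear. Prat and Jovanovic (2014), Sannikov (2014) and DeMarzo and Sannikov (2017) use local incentive constraints, which involve only the marginal value of the hidden state. Our results do not conflict with these. They show that no analogous continuous reduction exists in our binary setting, where every deviation has a fixed size. We make no claim about continuous effort, hidden savings or lags that violate Assumption 1(ii), apart from Proposition 11.

## Appendix A: Proofs

**Proof of Proposition 4.** Let $R=\infty$. Allow $v_s\in[0,1]$ with $C(1)=\infty$, and give contracts the product of the weak-* topologies of the spaces $L^\infty(\mathbb R^s)$. The resulting set is compact. The payoff from each fixed strategy is continuous and affine, so $U_a$ and $Q_b$ are convex and lower semicontinuous.

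The incentive constraints defining $\mathcal K$ compare obedience with all strategies. Those defining $\mathcal R$ compare it with the strategies that begin with work. Both families define closed convex sets, on which $U_{\mathbf 0}$ and $Q_{\mathbf 00}$, respectively, equal the obedient payoff. Finally, $\Pi$ is upper semicontinuous, and strictly concave where finite. Each objective in (4) thus has a unique maximizer.

Let $R<\infty$. We use self-generation, as in Abreu, Pearce, and Stacchetti (1990). For $a\in A_t$, consider the pairs $(\pi,U(\kappa))\in\mathbb R\times\mathbb R^{A_t}$ such that an agent with past $a$ optimally obeys $\kappa$ and the principal then receives at least $\pi$. Let $\mathcal Z(a)$ be the closure of this set. It suffices to show that every point of $\mathcal Z(a)$ is achieved.

Approximate $(\pi,U)\in\mathcal Z(a)$ by contracts with a common first recommendation $d$. Let $v^n(y)$ be their first utilities, and let $(\pi^n(y),U^n(y))\in\mathcal Z(ad)$ be their continuation payoffs. Put $f_b=f(\cdot+z(b))$ and consider the non-negative functions
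$$C(v^n)f_{ad},\quad-\pi^nf_{ad},\quad v^nf_b,\quad(1-v^n)f_b,\quad U^n_bf_b,\quad(\bar U-U_b^n)f_b\qquad(b\in A_{t+1}).$$
Along a subsequence their integrals converge. Fatou's lemma in several dimensions (Schmeidler, 1970) gives a measurable selection of pointwise limit points of this vector whose integral is at most the limit, coordinate by coordinate. Equality holds in the last four families, since they come in pairs with fixed sums.

We thus obtain $v(y)<1$ and $(\pi(y),U(y))\in\mathcal Z(ad)$ that reproduce $U$ through (3), make $d$ optimal for $a$, and give the principal at least $\pi$.

Such decompositions form a Borel correspondence into a Polish space of measurable functions. Choose one measurably in $(\pi,U)$ by the von Neumann–Aumann theorem and iterate, taking Borel versions at each date. In the resulting contract, the promised vectors $U$ are bounded and satisfy the agent's Bellman equation. They are therefore his true values, and obedience is optimal. Promised profits are non-positive, so iterating the profit inequality shows that the principal receives at least $\pi$. □

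**Proof of Lemma 3.** (i) Otherwise there is a sequence of contracts in $\mathcal K$ along which every $v_s$ converges in probability, under obedience, to the same constant. By absolute continuity this also holds when the agent always shirks. The gain from always shirking then tends to $c/(1-\beta)>0$, a contradiction.

(ii) For a contract that always recommends work, define its loss relative to the first best:
$$\Lambda(\nu,\kappa):=E\sum_s\beta^{s-1}[C^\star(\nu)-\nu v_s+C(v_s)]\ge0.$$
Let $\Lambda(\nu):=\min_{\mathcal K}\Lambda(\nu,\cdot)$. This function is continuous because $W_0$ is, and it is positive by (i). Taking $x=1$ in (i) gives
$$\frac{\Lambda(\nu)}\nu\ge\varepsilon_0-\frac{1-C^\star(\nu)/\nu}{1-\beta}\longrightarrow\varepsilon_0\qquad(\nu\to\infty).$$
Hence there are $k,K>0$ such that $\Lambda(\nu)\ge k\nu$ and $\Lambda(\nu,\kappa^\circ)\le K\nu$ for all $\nu\ge\mu$.

Let $\nu=\eta_{\mathbf 0}$. The contract that first pays the constant $\phi(\nu)$ and then follows the solution of $W_0(\nu)$ belongs to $\mathcal R$. Its loss is $\beta\Lambda(\nu)$. Comparing $\kappa^\eta$ with it, and using $Q_b\in[-c,\bar U]$, we get
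$$\Lambda(\nu,\kappa^\eta)\le\beta\Lambda(\nu)+r_0\nu(\bar U+c).$$

Suppose that $g(\eta)>-g_0$, where $g_0<\bar c-c$. Average the utilities of $\kappa^\eta$ and $\kappa^\circ$, with weight $\tau=g_0/(\bar c-c)$ on $\kappa^\circ$. The slack is concave on the convex set $\mathcal R$, so the average lies in $\mathcal K$. The loss is convex, so
$$\Lambda(\nu)\le\beta\Lambda(\nu)+r_0\nu(\bar U+c)+\tau K\nu.$$
For small $r_0$ and $g_0$ this contradicts $\Lambda(\nu)\ge k\nu$.

(iii) By (6), (13) and uniqueness, $\kappa^{T_x\eta}$ prescribes after the signal $y$ what $\kappa^\eta$ prescribes after $y+x$. For $i=0,1$, let $V_i(y)=v_1(y)+\beta U_{\mathbf 0i}(\kappa_y)\in[0,\bar U]$, evaluated at $\kappa=\kappa^\eta$. Then
$$g(T_x\eta)=-c+\int\big[V_0(y)f(y-x)-V_1(y)f(y-x+\theta_0)\big]dy.$$
For complex $x$ we have $|f(y-x)|=f(y-\operatorname{Re}x)\,e^{(\operatorname{Im}x)^2/2}$. The claim follows. □

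**Proof of Proposition 10.** Let $C''\ge c_1>0$ and put $\|v\|^2:=E\sum_s\beta^{s-1}v_s^2$. The letters $k,K$ denote positive constants that may depend on $t$ and change from line to line. The exponents $\alpha$ and $\gamma_0$ will not depend on $t$.

*Step 1: $g$ is Hölder continuous.* The objectives in (4) are $c_1$-strongly concave on their convex feasible sets. A feasible contract at distance $r$ from the maximizer therefore loses at least $c_1r^2/2$. Apply this to the solutions $v,v'$ of $H(\eta)$ and $H(\eta')$, and add the two inequalities:
$$c_1\|v-v'\|^2\le(\eta-\eta')\cdot(Q(v)-Q(v'))\le K|\eta-\eta'|.$$

For any private history and any strategy, the likelihood ratio of the next $s$ signals relative to full effort has second moment at most $e^{s\bar z^2}$. By Cauchy–Schwarz, the expectation of $|v_s-v'_s|$ under that strategy is at most
$$\min\big\{1,(e^{\bar z^2}/\beta)^{s/2}\|v-v'\|\big\}\le(e^{\bar z^2}/\beta)^{s\alpha}\|v-v'\|^{2\alpha}$$
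for any $\alpha\in(0,1/2]$. Fix $\alpha$ with $\beta(e^{\bar z^2}/\beta)^\alpha<1$. Taking discounted sums and suprema over strategies gives
$$|g(\eta)-g(\eta')|\le K|\eta-\eta'|^\alpha. \tag{14}$$

*Step 2: choice of a box.* Fix $x_0>0$ with $e^{-\theta_0x_0}<r_0$. At a state on the fresh path, the minimizer $\eta$ has $\lambda>0$, by the proof of Proposition 7. It also satisfies
$$|(T_{x_0}\eta)^-|=\lambda e^{-\theta_0x_0}<r_0\eta_{\mathbf 0}.$$
Both strict inequalities persist at nearby states. Lemmas 2 and 3(ii) thus give a box $B=\prod_sI_s\subset O_t$ on which, for all $s\le t$,
$$g(\eta_s)=0,\qquad g(T_{x_0}\eta_s)\le-g_0.$$
Apply Proposition 3 to $x\mapsto g(T_{x_0+x}\eta_s)$, with $r=x_0+1$ and the bound in Lemma 3(iii). We obtain $\gamma_0>0$, independent of $t$, such that on $B$,
$$\mathrm{Leb}\{x\in[-1,1]:|g(T_x\eta_s)|\le\tau\}\le K\tau^{\gamma_0}. \tag{15}$$

Shrink $B$ so that its sides have length at most one and $m(\eta_{t+1},y)>m_*$ on $B\times I$, for some non-degenerate compact interval $I$. On the resulting compact range of $m$, the derivative $\phi'$ is bounded away from zero. The $\ell_b$ are linearly independent on $I$, and $\xi_t$ is a linear function of $\eta_{t+1}$. Hence for $h,h'\in B$,
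$$\|v^*_{t+1}(h,\cdot)-v^*_{t+1}(h',\cdot)\|_{L^2(f)}\ge k\,|\xi_t(h)-\xi_t(h')|. \tag{16}$$

*Step 3: the dual state is dispersed.* Let $\omega_s(r)$ be the supremum of
$$\Pr(y^s\in I_1\times\dots\times I_s,\ \xi_s\in Z)$$
over Borel sets $Z$ of diameter at most $r$, with $\omega_0=1$. Fix such a $Z$ and one history $\hat y^s$ in this event, with dual control $\hat\eta_s$. For any other history $y^s$ in the event, (13) and the compactness of $I_s$ give
$$|\eta_s-T_{\hat y_s-y_s}\hat\eta_s|\le Kr. \tag{17}$$
Since $g(\eta_s)=0$, inequality (14) yields $|g(T_{\hat y_s-y_s}\hat\eta_s)|\le Kr^\alpha$. By (15), $y_s$ lies in a fixed set of measure at most $Kr^{\alpha\gamma_0}$.

For each such $y_s$, inequality (17) confines $\xi_{s-1}$ to a set of diameter at most $Kr$. The signal $y_s$ has a bounded density and is independent of $y^{s-1}$. So $\omega_s(r)\le Kr^{\alpha\gamma_0}\omega_{s-1}(Kr)$. With $\gamma:=\alpha\gamma_0/2$, induction gives
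$$\omega_t(r)\le Kr^{2\gamma t}. \tag{18}$$

*Step 4: counting.* Take an $\varepsilon$-optimal contract with at most $N$ schedules in period $t+1$. By (16) and (18), the histories in $B$ whose optimal schedule is within $r$ of one of these have probability at most $NKr^{2\gamma t}$. Choose $r$ so that this bound equals $\Pr(B)/2$. Strong concavity gives
$$\varepsilon\ge\frac{c_1}2\,\beta^t\,r^2\,\frac{\Pr(B)}2.$$
Therefore $N=kr^{-2\gamma t}\ge K_t\varepsilon^{-\gamma t}$. An automaton with $N$ states has at most $N$ states at every date, which gives the last assertion. □

**Proof of Proposition 11.** Now $U_a$ depends only on the last $L$ entries of $a$, so we may regard $U(\kappa)$ as a point of $[0,\bar U]^{2^L}$. Partition this cube into $O(r^{-2^L})$ cells of side at most $r$. For each cell $i$ that meets $U(\mathcal K)$, choose $\kappa^i\in\mathcal K$ with $U(\kappa^i)$ in the cell and with profit within $r$ of the supremum over such contracts.

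Define an automaton as follows. In state $i$ it recommends work and pays the first wage of $\kappa^i$. After the signal $y$ it moves to the cell containing $U(\kappa^i_y)$. Start it in the cell of an $r$-optimal contract.

Put $r'=\beta r/(1-\beta)$. By (3) and discounting, the agent's best payoff and his obedient payoff from state $i$ are both within $r'$ of $U_{\mathbf 0}(\kappa^i)$. Each transition lowers continuation profit by at most $r$, and profits are non-positive. So the automaton earns at least $\Pi(\kappa^i)-r'$ from state $i$.

A strategy that first shirks at the random date $T$ therefore gains at most $2r'E\beta^{T-1}$ against the automaton. Against $\kappa^\circ$ it loses at least $(\bar c-c)E\beta^{T-1}$. For small $r$, average the utilities of the two contracts, with weight $2r'/(\bar c-c)$ on $\kappa^\circ$. The result lies in $\mathcal K$ and uses the same states. By concavity its value is within $O(r)$ of the optimum. Take $r$ proportional to $\varepsilon$. □
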